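# Pattern Based Linear Regression with Don't Cares Is as Hard as 3-SAT on Three Strings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pattern based linear regression asks for the pattern whose occurrence counts in $n$ strings best explain numeric values attached to the strings. We study how far its solution can be improved for don't care patterns of unrestricted length. If no string is a substring of another, then one of the strings, used as a pattern, explains at least a fraction $\rho_n$ of the variance, where $\rho_3=3/4$ and $\rho_n=1/(n-1)$ for even $n$. For every fixed $n\ge3$ and an alphabet of $n+1$ letters, we show that exceeding $\rho_n$ by any amount is NP-hard, even when a perfect fit exists. The reduction turns $m$ clauses into strings of total length only $N=O(m\log m)$. We further show that, already for three binary strings with $O(\log N)$-bit values, the problem has a $2^{O(N^\gamma)}$ time algorithm for some $\gamma<1$ if and only if 3-SAT has a $2^{O(m^\gamma)}$ time algorithm for some $\gamma<1$. If counts are truncated at $c$, then $2^{O(\sqrt{cN\log N})}$ time suffices. When $c$ is a fixed power of $N$, at most $N$, the power in this exponent is optimal unless 3-SAT has such an algorithm.

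## 1 Introduction

A transcription factor may bind at several sites upstream of a gene, and it usually tolerates variation at some positions of a site. It is therefore natural to describe sites by a pattern with don't care symbols, and to look for a pattern whose *number* of occurrences predicts the expression level. Bussemaker et al. [1] scored short substrings in this way.

Bannai, Hatano, Inenaga and Takeda [2] formulated the task as *pattern based linear regression*. They solved it in polynomial time for substring patterns, and gave a branch and bound search for richer classes, which they tested on don't care patterns. As evidence that richer classes are difficult, they pointed to the NP-completeness of consistency problems [3], where a pattern must occur in all positive strings and in no negative string. Further hardness results for separating strings by patterns are given in [4].

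Those results concern only whether a pattern occurs. For don't care patterns, that version is solvable in $2^{O(\sqrt{N\log N})}$ time, where $N$ is the total length of the strings (Section 3.4). The results therefore do not tell us whether the exponential search of [2] is necessary. Nor do they tell us whether a reasonably good fit can be found quickly.

In this paper, we answer both questions. For each fixed $n\ge3$, over $n+1$ letters, we find the exact approximation threshold on inputs where no string contains another. For three DNA strings of this kind, a coefficient of determination of $3/4$ is always available, and it is NP-hard to tell whether the optimum is $3/4$ or $1$. We then show that the best power of $N$ in the exponent of the running time equals the corresponding power for 3-SAT. Finally, we bound this power when counting stops at a given value. Our bounds for that case match if the power for 3-SAT is 1.

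The main obstacle is that a pattern is tried at every shift, so different parts of a construction interfere. The usual remedy is to place the parts on a Sidon set [5], which at least squares the size. Known reductions to shift invariant problems, such as clique in circulant graphs [6] and sumset recognition [7], likewise have polynomial overhead. We first route the formula through a permutation network, an idea familiar from short proof systems [8]. We then mark each stage of the network inside the binary addresses of its nodes, which removes all interference at a constant factor in size. A Sidon set is needed only for a constant number of large blocks.

## 2 Preliminaries

Let $\Sigma$ be a fixed finite alphabet, and let $len(w)$ be the length of a string $w$. Intervals such as $[0,M)$ consist of integers. A *don't care pattern* is a string $p$ over $\Sigma\cup\{\circ\}$, where $\circ$ matches any one letter. We write $\psi_p(s)$ for the number of positions at which $p$ occurs in $s$. As in [2], occurrences may overlap, and a pattern may begin or end with $\circ$.

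The input consists of nonempty strings $s_1,\dots,s_n$ of total length $N$ and a nonconstant vector $\boldsymbol y$ of $n$ integers, each with $O(\log N)$ bits. The *count vector* of $p$ is $\boldsymbol z=(\psi_p(s_1),\dots,\psi_p(s_n))$. Let

$$RSS(\boldsymbol y|\boldsymbol z)=\min_{\beta_0,\beta_1}\sum_{i=1}^n(y_i-\beta_0-\beta_1z_i)^2,\qquad R^2(\boldsymbol z)=1-\frac{RSS(\boldsymbol y|\boldsymbol z)}{\sum_i(y_i-\bar y)^2},$$

where $\bar y$ is the mean of $\boldsymbol y$.

**Definition 1 (Pattern Based Linear Regression [2]).** *Find a don't care pattern whose count vector minimizes $RSS$, or equivalently maximizes $R^2$. A pattern with $R^2=1$ is a* perfect fit.

A constant vector has $R^2=0$. If $\bar y=0$ and $\boldsymbol z$ is not constant, then

$$R^2(\boldsymbol z)=\frac{n\,\langle\boldsymbol y,\boldsymbol z\rangle^2}{\|\boldsymbol y\|^2\sum_{i<j}(z_i-z_j)^2}.\tag{1}$$

Put $\rho_n=1/(n-1)$ for even $n$, and $\rho_n=n/(n-1)^2$ for odd $n$.

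**Proposition 1 (trivial fit).** *If no input string is a substring of another, then one of the patterns $s_1,\dots,s_n$ has $R^2\ge\rho_n$.*

*Proof.* Shift $\boldsymbol y$ so that $\bar y=0$, and choose $i$ with $|y_i|$ largest. The positive entries and the negative entries have the same total absolute value, and one of these two groups has at most $\lfloor n/2\rfloor$ members. Hence $\|\boldsymbol y\|^2\le|y_i|\sum_j|y_j|\le2\lfloor n/2\rfloor y_i^2$. The count vector of $s_i$ is the $i$th unit vector, so (1) gives $R^2\ge n/(2\lfloor n/2\rfloor(n-1))=\rho_n$. □

**Definition 2.** *The* exponent *of a problem on strings is the infimum of all $\gamma$ for which it is solvable in $2^{O(N^\gamma)}$ time. Let $\eta\le1$ be the exponent of 3-SAT, defined with the number $m$ of clauses in place of $N$.*

The Exponential Time Hypothesis implies $\eta=1$ [9]. Recently reported algorithms call that hypothesis into question (see [10]), and we do not assume it. The statement $\eta=1$ is much weaker, since it permits running times such as $2^{m/\log^{10}m}$. Our theorems hold whatever the value of $\eta$ is.

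## 3 Methods

### 3.1 Encoding a Formula by Shifts

For sets $U,V,T\subseteq[0,M)$, an element $v\in V$ and a set $Q\subseteq U$, define

$$\Gamma(v)=\{u\in U\mid u+v\in T\},\qquad miss(Q)=|\{v\in V\mid\Gamma(v)\cap Q=\emptyset\}|.$$

We will let $U$ represent literals and $V$ represent clauses. The single set $T$ must then describe all incidences between them.

**Lemma 1.** *From a 3-CNF formula $\varphi$ with $m\ge2$ clauses, one can compute in polynomial time an integer $M\ge32$ with $M=O(m\log m)$, sets $U,V,T\subseteq[0,M)$, and a partition of $U$ into $k$ pairs, such that:*

1. *If $\varphi$ is satisfiable, then some $Q$ containing exactly one element of each pair has $miss(Q)=0$.*
2. *Otherwise, $|Q|+miss(Q)\ge k+1$ for every $Q\subseteq U$.*

*Proof.* We route the formula, place it in the plane, and then convert points to integers.

*Routing.* By repeating literals, assume that each clause has exactly three. Let $w=2^d$ be the least power of two with $w\ge3m$. Number the literal occurrences by $[0,3m)$ in two ways. In the first numbering, the occurrences of each variable are consecutive. In the second, those of clause $j$ are $3j,3j+1,3j+2$. Let $\pi$ be the permutation of $[0,w)$ that takes the first numbering to the second and fixes all other numbers.

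By the rearrangeability of the Beneš network [11, 12], one can compute in polynomial time permutations $\pi_0,\dots,\pi_{2d-1}$ which, applied in this order, give $\pi$, and such that $\pi_\ell$ changes at most bit $\min(\ell,2d-1-\ell)$ of its argument. (The usual network has $2d-1$ stages. We add an identity stage in the middle.)

Take $k=(2d+1)w$ variables $\xi_{\ell,x}$, with *layer* $\ell\in[0,2d]$ and $x\in[0,w)$. Form a formula $\varphi'$ from the following clauses.

- *Wire clauses* of stage $\ell$: for each $x$, the two clauses expressing $\xi_{\ell,x}=\xi_{\ell+1,\pi_\ell(x)}$.
- The two clauses expressing $\xi_{0,x}=\xi_{0,x+1}$, whenever $x$ and $x+1$ are occurrences of the same variable in the first numbering.
- For each $j$, clause $j$ of $\varphi$, written with its original signs on $\xi_{2d,3j},\xi_{2d,3j+1},\xi_{2d,3j+2}$.
- The clause $\xi\vee\neg\xi$ for each variable $\xi$.

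The formula $\varphi'$ is satisfiable exactly when $\varphi$ is. Because of the last group of clauses, the sets of at most $k$ literals that meet all clauses are exactly the satisfying assignments.

*Placement.* Let $f_h$ insert three zero bits at position $h$:

$$f_h(x)=(x\bmod2^h)+2^{h+3}\lfloor x/2^h\rfloor .$$

Place both literals of $\xi_{\ell,x}$ at the point $(\ell,f_{\min(\ell,2d-\ell)}(x))$. Different variables receive different points.

Consider a wire clause of stage $\ell$, and let $h=\min(\ell,2d-1-\ell)$. Its two variables have second coordinates $f_h(x)$ and $f_{h+1}(x')$, where $x$ and $x'$ agree outside bit $h$. Let $b$ and $b'$ be their bits at position $h$. Place the clause at $(\ell,f_h(x)+4\cdot2^h)$. Place every other clause at the point of its first variable. All points lie in $[0,2d]\times[0,8w)$.

The *offset* of a clause from a literal is the point of the clause minus the point of the literal. The *shape* of a clause is the set of pairs (offset, sign) over its own literals. In the shape of a wire clause, the offsets have first coordinates $0$ and $-1$, and their second coordinates, in some order, are

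$$4\cdot2^h\quad\text{and}\quad(4+8b-b')\,2^h.\tag{2}$$

Give a wire clause a *color* that records whether $\ell<d$, the value $h\bmod3$, the bits $b,b'$, and the two signs. The color and $h$ together determine the shape. The other clauses have only constantly many shapes, since $f_0(x)=8x$. We use these shapes as further colors. The total number $K$ of colors is bounded by a constant.

*Claim. Let $C$ and $C'$ be clauses of the same color, and let $\lambda$ be a literal. If the offset of $C$ from $\lambda$, paired with the sign of $\lambda$, belongs to the shape of $C'$, then $\lambda\in C$.*

It suffices to show that $C$ and $C'$ have the same shape. This needs proof only for wire clauses, say with parameters $h$ and $h'$. The first coordinate of the offset shows that $\lambda$ lies in one of the two layers joined by $C$. Modulo $8\cdot2^h$, the second coordinate of $\lambda$ is therefore in $[0,2\cdot2^h)$, while that of $C$ is in $[4\cdot2^h,5\cdot2^h)$. So the residue of their difference lies strictly between $2\cdot2^h$ and $5\cdot2^h$.

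By (2), this difference equals $t2^{h'}$ with $3\le t\le12$. If $h'\ge h+3$, its residue is zero. If $h'\le h-3$, it is positive and less than $2\cdot2^h$. Both are impossible, so $|h-h'|\le2$. Since $h\equiv h'\pmod3$, we get $h=h'$, which proves the claim.

*Conversion.* Use four-digit numbers with the mixed bases $(2,16w,4d+1,K)$, and let $M=32w(4d+1)K$. A literal at $(\ell,t)$ with sign $e\in\{0,1\}$ receives the digits $(e,8w-t,2d-\ell,0)$. A clause at $(\ell,t)$ with color $\kappa\in[0,K)$ receives the digits $(0,t,\ell,\kappa)$. Let $U$ and $V$ be the resulting sets of numbers, and pair complementary literals in $U$.

Adding $u\in U$ and $v\in V$ produces no carry. Hence $u+v<M$, and this sum determines the sign, the offset and the color. Let $T$ consist of the sums $u+v$ for which the literal belongs to the clause. By the claim, each $\Gamma(v)$ is exactly the corresponding clause of $\varphi'$.

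This gives statement 1. For statement 2, add to $Q$ one literal from each missed clause. The resulting set meets all clauses, so it has more than $k$ elements. □

Throughout the rest of the paper, $M,U,V,T,k$ are as in Lemma 1. Note that $k\le M/2$.

**Blocks.** For finite sets of integers $P\ne\emptyset$ and $G$, let $\nu(P,G)$ be the number of integers $t$ with $P+t\subseteq G$. Let $diam(P)=\max P-\min P$. We use five sets, called *blocks*:

$$
\begin{aligned}
X&=\{0,7M\}\cup(3M+U),\\
Y&=Y(V,T)=V\cup\bigl(3M+([0,2M)\setminus T)\bigr)\cup[7M,8M),\\
I&=[0,7M),\qquad H=[0,14M]\setminus\{7M\},\qquad Z=[0,14M-k-1).
\end{aligned}
$$

The block $X$ lists the available literals, $Y$ counts missed clauses, and $I$ detects short patterns. The difference between $Z$ and $H$ measures the number of chosen literals.

For $Q\subseteq U$, put $P_Q=\{0,7M\}\cup(3M+Q)$. Let $p_Q$ be the pattern of length $7M+1$ with the letter $\mathtt a$ at the positions in $P_Q$ and $\circ$ elsewhere. Positions are numbered from 0.

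**Lemma 2.** *Suppose that $\nu(P,X)>0$. Then $\nu(P,Z)-\nu(P,H)=|P|-k-2$, and one of the following holds.*

1. *$P$ is a translate of some $P_Q$, and $\nu(P,X)=1$, $\nu(P,I)=0$, $\nu(P,Y)=miss(Q)$.*
2. *$\nu(P,I)\ge3M$.*

*Proof.* Translate $P$ into $X$, and let $\delta=diam(P)\le7M$. There are $14M+1-\delta$ translates of $P$ in $[0,14M]$, and exactly $|P|$ of them contain $7M$. Also, $\nu(P,Z)=14M-k-1-\delta$. This proves the identity.

If $P$ omits $0$ or $7M$, then $\delta\le4M$, and case 2 holds. Otherwise $P=P_Q$ for some $Q$, and $\delta=7M$ gives the values for $X$ and $I$. If $P_Q+t\subseteq Y$, then $0\le t<M$, so $t\in V$. For $t\in V$, the inclusion holds exactly when $(Q+t)\cap T=\emptyset$. □

The calculation of $\nu(P_Q,Y(V,T))$ is valid for arbitrary $V,T\subseteq[0,M)$. Now define

$$\mu(P)=\nu(P,Y)+\nu(P,I)+\nu(P,Z).$$

**Corollary 1.** *If $\varphi$ is satisfiable, then $\mu(P_Q)=\nu(P_Q,H)$ for some $Q$. Otherwise, every $P$ with $\nu(P,X)>0$ satisfies $\mu(P)-\nu(P,H)\ge\nu(P,X)$.*

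*Proof.* In case 1 of Lemma 2, the difference $\mu(P)-\nu(P,H)$ equals $|Q|+miss(Q)-k$, and Lemma 1 applies. In case 2, it is at least $3M-k-1\ge M+2\ge|X|\ge\nu(P,X)$. □

### 3.2 The Trivial Fit Cannot Be Improved

**Theorem 1.** *Fix $n\ge3$. From a 3-CNF formula $\varphi$ with $m$ clauses, one can compute in polynomial time $n$ strings over $n+1$ letters and values $y_i\in\{-1,0,1\}$ with the following properties. No string is a substring of another, the total length is $O(m\log m)$, and the maximum of $R^2$ over all don't care patterns is*

$$\begin{cases}1&\text{if $\varphi$ is satisfiable,}\\ \rho_n&\text{otherwise.}\end{cases}$$

We describe the construction and prove one more lemma before giving the proof.

**The Values.** Let $y_n=-1$, $y_{n-1}=1$, and continue with alternating signs, except that $y_1=0$ when $n$ is odd. Then $\bar y=0$ and $\|\boldsymbol y\|^2=2\lfloor n/2\rfloor$.

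**The Strings.** The alphabet is $\{\mathtt a,\#_1,\dots,\#_n\}$. Assign copies of blocks to the strings as follows.

- String $1$ receives $2n$ copies of $H$.
- Each string $i\ge2$ receives $2n$ copies of each of $Y$, $I$ and $Z$.
- In addition, every string $i$ receives $1+y_i$ copies of $X$.

Number all these copies together by $1,\dots,J$. Every block lies in $[0,E)$, where $E=15M$. Shift copy $e$ by $2Eg_e$, where $g_e=Je^2+e$. For $e<e'$, the difference

$$g_{e'}-g_e=(e'-e)\bigl(J(e+e')+1\bigr)$$

determines $(e,e')$, because its residue modulo $J$ is $e'-e$.

Let $D=2E(g_J+1)$. Let $w_i$ be the string of length $D$ with $\mathtt a$ at the positions of the shifted copies assigned to $i$, and $\#_i$ elsewhere. Finally, put

$$s_i=\#_i^{\,iD}\;w_i\;\#_i^{\,iD}.$$

The total length is $O(M)$, and no $s_i$ is a substring of another. The margins have different lengths so that don't cares at the ends of a pattern remove occurrences from the strings in a fixed order.

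Call a vector $\boldsymbol z$ *split* if the indices can be divided into two nonempty classes on which the averages of $\boldsymbol z$ differ by at least $|\langle\boldsymbol y,\boldsymbol z\rangle|$. For example, a vector that is constant outside one coordinate is split.

**Lemma 3.** *If $\boldsymbol z$ is split, then $R^2(\boldsymbol z)\le\rho_n$.*

*Proof.* At least $n-1$ pairs of indices have one member in each class. By convexity, the average of $(z_i-z_j)^2$ over these pairs is at least the squared difference of the class averages. Thus $\sum_{i<j}(z_i-z_j)^2\ge(n-1)\langle\boldsymbol y,\boldsymbol z\rangle^2$, and (1) gives the bound for nonconstant $\boldsymbol z$. For constant $\boldsymbol z$ we have $R^2=0$. □

*Proof of Theorem 1.* First consider a nonempty set $P$ with $diam(P)<E$. Different copies are more than $E$ apart. Hence a translate of $P$ that lies on the letters $\mathtt a$ of a string lies within one copy. Write $\chi=\nu(P,X)$ and $B=2n\mu(P)$. The number of these translates in $s_i$ is

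$$\hat z_1=2n\,\nu(P,H)+(1+y_1)\chi,\qquad \hat z_i=B+(1+y_i)\chi\quad(i\ge2).\tag{3}$$

If $\varphi$ is satisfiable, take $Q$ from Corollary 1. The pattern $p_Q$ has counts $B+1+y_i$, so it is a perfect fit.

Now let $\varphi$ be unsatisfiable. By Proposition 1 and Lemma 3, it is enough to show that the count vector $\boldsymbol z$ of every pattern $p$ is split. Let $P$ be the set of positions of $\mathtt a$ in $p$.

*Case 1: $p$ contains some $\#_i$.* Then $p$ occurs in at most one string, so $\boldsymbol z$ is split. In the remaining cases, $p$ is a string over $\{\mathtt a,\circ\}$.

*Case 2: $P=\emptyset$.* Here $z_i=\max\{0,(2i+1)D-len(p)+1\}$. The differences $d_i=z_{i+1}-z_i$ are nonnegative and nondecreasing. Therefore

$$|\langle\boldsymbol y,\boldsymbol z\rangle|=d_{n-1}+(d_{n-3}+d_{n-5}+\cdots)\le d_{n-1}+\frac{z_{n-1}-z_1}{2}=z_n-\frac{z_1+z_{n-1}}2 .$$

By convexity, the average of $z_1,\dots,z_{n-1}$ is at most $(z_1+z_{n-1})/2$. Separating the index $n$ from the others shows that $\boldsymbol z$ is split.

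*Case 3: $diam(P)\ge E$.* In any occurrence, the first and last $\mathtt a$ of $p$ lie in different copies $e<e'$, and $|diam(P)-2E(g_{e'}-g_e)|<E$. This determines $g_{e'}-g_e$, and hence both copies. So $p$ occurs in at most one string.

*Case 4: $diam(P)<E$.* Let $p$ have $\alpha$ leading and $\omega$ trailing don't cares. A translate counted in (3) gives an occurrence exactly when at least $\alpha$ letters precede it and at least $\omega$ follow it. In $s_i$, the number of letters on either side of such a translate lies in $[iD,(i+1)D)$. With $j=\max\{1,\lfloor\max(\alpha,\omega)/D\rfloor\}$, we therefore have

$$z_i=0\ \ (i<j),\qquad 0\le z_i\le\hat z_i\ \ (i=j),\qquad z_i=\hat z_i\ \ (i>j).$$

If $j\ge n$, or if $j=1$ and $\chi=0$, then $\boldsymbol z$ is constant outside one coordinate. Assume that neither holds, and put $\theta=z_j$. Corollary 1 and (3) give

$$B\ge2n\chi,\qquad \theta\le B-n\chi\ \text{ if }j=1,\qquad\theta\le B+(1+y_j)\chi\ \text{ if }j\ge2.$$

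Dividing the indices just after $j$ gives averages that differ by at least $B-\theta$. When $j\ge2$, dividing just before $j$ gives averages that differ by at least $\min(\theta,B)$. We show that one of these divisions works. Let $S=\langle\boldsymbol y,\boldsymbol z\rangle$, and let $r\le n/2$ be the number of indices $i>j$ with $y_i=1$.

- Suppose $y_j=0$. Then $j=1$, and $0\le S=2r\chi\le n\chi\le B-\theta$.
- Suppose $y_j=1$. Then $S=2r\chi-(B-\theta)$ and $2(r+1)\le n$. If $B-\theta\ge r\chi$, then $|S|\le B-\theta$. Otherwise $j\ge2$, and
$$0\le S\le2(r+1)\chi\le n\chi\le B-r\chi\le\min(\theta,B).$$
- Suppose $y_j=-1$. Then $j\ge2$, $\theta\le B$ and $S=2r\chi-\theta$. If $\theta\ge r\chi$, then $|S|\le\theta=\min(\theta,B)$. Otherwise
$$0\le S\le n\chi\le B-r\chi\le B-\theta.$$

Thus $\boldsymbol z$ is split in every case. □

**Corollary 2.** *Fix $n\ge3$ and an alphabet of at least $n+1$ letters, and consider inputs in which no string is a substring of another. A pattern with $R^2\ge\rho_n$ can be found in polynomial time. Unless $\mathrm P=\mathrm{NP}$, a pattern with $R^2>\rho_n$ cannot, even when a perfect fit is promised to exist.*

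### 3.3 Binary Strings and the Running Time

If we only ask whether a perfect fit exists, two letters suffice. For a block $G$, let $[G]$ be the string of length $\max G+1$ with $\mathtt a$ at the positions in $G$ and $\mathtt b$ elsewhere.

**Theorem 2.** *From a 3-CNF formula $\varphi$ with $m$ clauses, one can compute in polynomial time an input with three binary strings of total length $O(m\log m)$ that has a perfect fit if and only if $\varphi$ is satisfiable.*

*Proof.* Let $A=8M$ and $\tau=9M-k-1$. Take $\boldsymbol y=(0,1,\tau)$ and

$$s_1=\mathtt b,\qquad s_2=\mathtt b^A[X]\mathtt b^A[Y]\mathtt b^A[Y]\mathtt b^A[I]\mathtt b^A[I]\mathtt b^A,\qquad s_3=\mathtt a^A\mathtt b\mathtt a^A.$$

Consider a pattern $p$ over $\{\mathtt a,\circ\}$ of length at most $A$, whose set $P$ of positions of $\mathtt a$ is nonempty. Its counts are

$$z_1=0,\qquad z_2=\nu(P,X)+2\nu(P,Y)+2\nu(P,I),\qquad z_3=16M+2-len(p)-|P|.\tag{4}$$

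If $\varphi$ is satisfiable, take $Q$ from Lemma 1. By Lemma 2 and (4), the count vector of $p_Q$ is $\boldsymbol y$.

Conversely, let $p$ be a perfect fit. Then $z_3-z_1=\lambda\tau$, where $\lambda=z_2-z_1$ is a nonzero integer. Since

$$-\tau<-2\le z_3-z_1\le16M+2<2\tau,$$

we have $\lambda=1$. Thus $z_3\ge\tau>1$. It follows that $p$ contains no $\mathtt b$, and that $len(p)\le16M+2-\tau\le A$. A pattern of this length consisting only of don't cares would have $z_2-z_1>1$. So (4) applies, and $\boldsymbol z=\boldsymbol y$.

From $z_2=1$ and Lemma 2, $P$ is a translate of some $P_Q$ with $miss(Q)=0$. In particular, $len(p)\ge7M+1$. From $z_3=\tau$ we get $len(p)+|Q|+2=7M+k+3$, so $|Q|\le k$. By Lemma 1, $\varphi$ is satisfiable. □

The problem is easy with fewer strings or fewer letters. For two distinct strings, a longest one is a perfect fit. Over one letter, the counts of a pattern depend only on its length.

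Next we show that 3-SAT is the only obstacle to a faster algorithm.

**Theorem 3.** *Each of the following problems has exponent exactly $\eta$:*

1. *pattern based linear regression with don't care patterns, over any fixed alphabet of at least two letters;*
2. *deciding whether an input with three binary strings has a perfect fit;*
3. *for fixed $n\ge3$ and $n+1$ letters, distinguishing optimum $R^2=1$ from optimum $R^2=\rho_n$.*

*Proof.* By Theorems 1 and 2, a $2^{O(N^\gamma)}$ time algorithm for any of these problems solves 3-SAT in $2^{O((m\log m)^\gamma)}$ time. So all three exponents are at least $\eta$. It remains to give the upper bound for problem 1.

Fix a pattern length of at most $N$. Following Fischer and Paterson [13], all occurrences of a don't care pattern in $s_1\cdots s_n$ can be found with a constant number of multiplications of $O(N\log N)$-bit integers. These multiplications have Boolean circuits of size $N\log^{O(1)}N$, constructible in polynomial time [14].

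With the pattern as its input, a circuit of this size can also discard the occurrences that cross string boundaries and add up the counts. It can then compute $R^2$ as a ratio of $O(\log N)$-bit integers and compare it with a given threshold. Introducing one variable per gate yields a 3-CNF formula with $N\log^{O(1)}N$ clauses. This formula is satisfiable exactly when some pattern of the given length reaches the threshold.

Distinct values of $R^2$ differ by at least $N^{-O(1)}$. We try all lengths, find the best threshold by binary search, and fix the symbols of the pattern one at a time. This takes polynomially many calls to 3-SAT, so the exponent is at most $\eta$. □

### 3.4 Bounded Matching Functions

We now locate the source of the difficulty. For an integer $c\ge1$, the *$c$-truncated* problem uses $\min\{c,\psi_p(s)\}$ as its matching function. The case $c=1$ records only whether the pattern occurs, and $c=N$ gives the full count of every nonempty pattern.

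A *window* is an occurrence of a substring in an input string. The *meet* of windows of equal length is the pattern that has their common letter wherever they all agree, and $\circ$ elsewhere. This operation is standard in motif discovery; see, for example, [15].

> **Algorithm 1:** Solving the $c$-truncated problem.
>
> 1. Set $L=\lceil\sqrt{cN\log N}\,\rceil$.
> 2. List all patterns obtained from a window of length at most $L$ by replacing any of its letters with $\circ$.
> 3. For each length greater than $L$, list the meets of all nonempty sets of at most $cN/L$ windows of that length.
> 4. Return a listed pattern with the largest $R^2$.

**Theorem 4.** *Algorithm 1 solves the $c$-truncated problem in $2^{O(\sqrt{cN\log N})}$ time. For each fixed rational $0\le\gamma\le1$, over a fixed alphabet of at least two letters, the problem with $c=\lceil N^\gamma\rceil$ has exponent at least $\eta(1+\gamma)/2$ and at most $(1+\gamma)/2$.*

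*Proof.* A pattern that occurs nowhere has $R^2=0$ and can be ignored. Every other pattern of length at most $L$ is listed.

A longer pattern $p$ occurs in fewer than $N/L$ strings. Choose $\min\{c,\psi_p(s_i)\}$ of its occurrences in each $s_i$, and let $p'$ be the meet of the chosen windows. Then $p'$ is listed and occurs at all chosen windows. Every occurrence of $p'$ is also an occurrence of $p$. Hence $p$ and $p'$ have the same truncated counts. The list has $N^{O(1)}(2^L+(N+1)^{cN/L})$ members, which proves the upper bounds.

For the lower bound, divide the $k$ pairs of Lemma 1 into $\lceil k/c\rceil$ groups of at most $c$ pairs each. Use the following input.

| Strings | Value |
|---|---|
| $\mathtt a^{7M-1}$, $\mathtt a^{7M}$, $\mathtt b\mathtt a^{7M}$, $\mathtt a^{7M}\mathtt b$, $[Y(V,T)]$ | $0$ |
| $\mathtt a^{7M+1}$, $[X]$ | $1$ |
| $[Y(M-1-U',\{M-1\})]$, for each group of $g$ pairs with union $U'$ | $g$ |

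By the calculation in Lemma 2, $p_Q$ occurs $|U'\setminus Q|$ times in the string of a group. So if $\varphi$ is satisfiable, the set $Q$ of Lemma 1 gives truncated counts equal to $\boldsymbol y$.

Conversely, let $p$ be a perfect fit. Its truncated counts in $\mathtt a^{7M-1}$ and $\mathtt a^{7M}$ agree, and differ from its truncated count in $\mathtt a^{7M+1}$. This forces $p$ to have length exactly $7M+1$ and to contain no $\mathtt b$. These three counts are then $0,0,1$, so the whole vector of truncated counts equals $\boldsymbol y$.

The strings $\mathtt b\mathtt a^{7M}$ and $\mathtt a^{7M}\mathtt b$ force $p$ to begin and end with $\mathtt a$. The string $[X]$ then gives $p=p_Q$ for some $Q$, and $[Y(V,T)]$ gives $miss(Q)=0$. The group strings show that $Q$ omits at least half of each $U'$. Thus $|Q|\le k$, and $\varphi$ is satisfiable.

The total length is $O(M+M^2/c)$. Choose $N=\lceil\kappa M^{2/(1+\gamma)}\rceil$ for a large enough constant $\kappa$, and let $c=\lceil N^\gamma\rceil$. The construction then has length less than $N$. Pad it to length $N$ with one string of letters $\mathtt b$ and value $0$, which affects neither direction of the argument. A $2^{O(N^\delta)}$ time algorithm now solves 3-SAT in $2^{O((m\log m)^{2\delta/(1+\gamma)})}$ time. Hence $\delta\ge\eta(1+\gamma)/2$. □

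In particular, counting occurrences gives a strictly larger exponent than testing for their presence as soon as $\eta>1/2$. If $\eta=1$, the exponent is exactly $(1+\gamma)/2$ throughout the range.

## 4 Discussion

We showed that, for don't care patterns, neither the quality of the trivial fit nor the exponential running time can be improved in the worst case without a corresponding advance for 3-SAT. Three strings suffice for both conclusions. The perfect fits that we construct begin and end with a letter, so the lower bounds also hold when all patterns are required to do so.

The instances also limit pruning unconditionally. Bannai et al. [2] bound the score below a search node by minimizing $RSS$ over nonnegative real vectors dominated by its count vector, and they ask for a sharper bound using integer vectors. Take an instance of Theorem 1 that comes from an unsatisfiable formula. Every pattern over $\{\mathtt a,\circ\}$ of length at most $M$ occurs at least twice in each string. Its count vector therefore dominates the integer vector $(1+y_1,\dots,1+y_n)$, which has $RSS=0$. Even the exact integer bound is zero at these nodes, while the optimal $RSS$ is positive. The search thus visits $2^{\Omega(N)}$ nodes.

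Our hard instances need long patterns with many don't cares. They do not apply to the experiments of [2], where the pattern length was at most 15. Theorem 1 also uses one extra letter for each string. We leave open the approximation threshold for many strings over a small fixed alphabet.
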